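# On randomly thresholded empirical average excesses with one fitted threshold per observation

Claude

*Autonomous unpublished manuscript*

**Abstract** An empirical average excess above the $(k+1)$th largest point of a heavy-tailed sample can be represented through its version with a non-random threshold (Stupfler 2019). We extend this representation to independent samples in which every observation has its own threshold, fitted on the same data. The thresholds must be *excess-blind*, an invariance property shared by order statistics, weighted local quantiles and regression quantiles with a fixed convex penalty. For such thresholds and square-integrable excesses, we compute exactly, in finite samples, the mean squared difference between the two centred sums of excesses. For log-excesses and power-type excesses with heavy tails, the representation follows as soon as the expected number of misclassified exceedances is $o(k)$, whatever the complexity of the fit. This condition is also necessary when the number of exceedances is close to $k$ in mean. In a log-linear scale model with $p$ covariates and a mild lower-tail condition, it holds above the fitted regression quantile, for every design, when $p=o(k)$. Under the usual second-order conditions and a sub-Gaussian design, the resulting Hill estimator is equivalent to its oracle version. Examples show that $p=o(k)$ is sharp over all designs, and that without blindness the representation can fail when $p$ is of order $k^{1/3}$.

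**Keywords** Average excess · Heavy-tailed distribution · Hill estimator · Random threshold · Regression quantile

**AMS 2000 Subject Classifications** 62G32 · 62G30 · 62G20 · 62G08

## 1 Introduction and motivation

Inference on large insurance claims, losses or floods usually starts by choosing a high threshold and averaging a function of the excesses above it. Let $X_1,\dots,X_n$ be independent copies of a heavy-tailed variable with tail index $\gamma>0$ and tail quantile function $U$. The estimator $\widehat\gamma(k)$ of Hill (1975) averages the log-excesses above the order statistic $X_{n-k,n}$. Replacing this threshold by $u=U(n/k)$ gives a pseudo-estimator $\widetilde\gamma(k)$, which is a ratio of sums of independent variables. Under a second-order condition and the usual bias condition, Stupfler (2019) proved that

$$\widehat\gamma(k)=\widetilde\gamma(k)+o_{\mathbb P}(k^{-1/2}).\tag{1}$$

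His main result, Theorem 1 in that paper, concerns the average excess $\mathrm{AE}_f$ of a function $f$ whose derivative is regularly varying with index $a-1$, where $0\le2a\gamma<1$. If $N(u)$ is the number of observations above $u$, it reads

$$\frac{\widehat{\mathrm{AE}}_f(X_{n-k,n})}{\mathrm{AE}_f(u)}-1=\left(\frac{\widehat{\mathrm{AE}}_f(u)}{\mathrm{AE}_f(u)}-1\right)+a\gamma\left(\frac{N(u)}k-1\right)+o_{\mathbb P}(k^{-1/2}).\tag{2}$$

His Theorem 3 allows any $\sqrt k$-consistent estimator of $u$ as the threshold.

Later work has widened the sampling model. Drees and Knežević (2020) compare random and deterministic thresholds for weakly dependent series. Scheffel et al. (2025) treat long memory, and Daouia et al. (2026) develop a derandomization theory for heterogeneous and serially dependent data. In all of these, one threshold is shared by the whole sample.

With covariates, each observation is naturally compared with its own estimated conditional quantile. The threshold is then a random vector in $\mathbb R^n$, fitted on the observations to which it is applied. Existing approaches to regression extremes use residuals that are uniformly accurate to order $o_{\mathbb P}(k^{-1/2})$ (Girard et al. 2021), or aggregate Hill estimators from disjoint blocks (de Haan and Zhou 2021; Chen et al. 2022), or compare fitted quantiles at several levels (Wang et al. 2012). In a sparse high-dimensional linear model, different from ours, Tang et al. (2024) obtain by the last method a rate slower than $k^{-1/2}$.

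The objective of this paper is to extend (1) and (2) to vectors of thresholds. Accuracy of the thresholds is not enough for this. We exhibit $p$ thresholds, with $p$ of order $k^{1/3}$ and relative errors $O(\sqrt{p/k})$, for which (1) fails. What helps is that most quantile estimators do not react when an exceedance is moved while remaining an exceedance. We isolate a pairwise form of this property, and show that it turns the error of the representation into a sum of orthogonal terms. Its mean square is then known exactly, and no entropy bound or rate of convergence for the thresholds is needed. For the single threshold $X_{n-k,n}$, we recover (2) and bound the stochastic part of its remainder by $O_{\mathbb P}(k^{-3/4})$ under first-order regular variation alone.

The closest idea we know of belongs to stochastic geometry. Baldin and Reiß (2016), Reiß and Selk (2017) and Last and Molchanov (2022) derive exact variance formulas from the strong Markov property of a Poisson process at a random hull. Our identity is a counterpart for excesses, under a condition that also covers overlapping local fits. The invariance of regression quantiles goes back to Koenker and Bassett (1978). The exponent $3/4$ is the one in the Bahadur–Kiefer theorem (Kiefer 1967; see Gribkova and Helmers 2011 for intermediate quantiles).

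Section 2 states the main results. Section 3 applies them to regression quantiles and local quantiles, and examines their sharpness. Section 4 concludes. All proofs are in the Appendix.

## 2 Framework and main results

Let $X_1,\dots,X_n$ be independent copies of a positive variable $X$ with continuous distribution function $F$ and unbounded support. Write $\overline F=1-F$ and $U(t)=\inf\{x:F(x)\ge1-1/t\}$. For an integer $1\le k<n$, put

$$\pi=k/n,\qquad u=U(n/k),\qquad q(t)=\overline F(t)/\pi,\qquad q(\infty)=0.$$

The function $f$ is continuous and nondecreasing on $(0,\infty)$, with $\mathbb Ef(X)^2<\infty$. Its average excess is $\mathrm{AE}_f(t)=\mathbb E(f(X)-f(t)\mid X>t)$.

**Definition 1** A *threshold rule* is a Borel map $T=(T_1,\dots,T_n)$ from $(0,\infty)^n$ to itself. Evaluating it at the sample, set $S(T)=\{i:X_i>T_i\}$, $N(T)=|S(T)|$ and, with $0/0=0$,

$$\widehat{\mathrm{AE}}_f(T)=\frac1{N(T)}\sum_{i\in S(T)}[f(X_i)-f(T_i)],\qquad \overline{\mathrm{AE}}_f(T)=\frac1{N(T)}\sum_{i\in S(T)}\mathrm{AE}_f(T_i).$$

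The centred sum of excesses is $M(T)=N(T)[\widehat{\mathrm{AE}}_f(T)-\overline{\mathrm{AE}}_f(T)]$. The Hill estimator above $T$ is $\widehat\gamma(T)=\widehat{\mathrm{AE}}_{\log}(T)$.

A single threshold is identified with a rule having equal coordinates, so that $\widetilde\gamma(k)=\widehat\gamma(u)$. A rule may also depend on covariates independent of the sample, and expectations then include these.

**Definition 2** Suppose $x_j>T_j(x)$. We say that $T_i$ *ignores $j$ at $x$* if $T_i(x)$ is unchanged when $x_j$ is replaced by any number larger than $T_j(x)$. The rule is *excess-blind*, or *blind*, if the following holds for every $x$ and all $i,j$, possibly equal: whenever $x_i>T_i(x)$ and $x_j>T_j(x)$, either $T_i$ ignores $j$ at $x$ or $T_j$ ignores $i$ at $x$.

Thus the size of an exceedance does not affect its own threshold, and two exceedances never both affect each other's threshold. Let $\chi(y)=\max(y,0)-\pi y$ be the check function at level $1-\pi$.

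**Proposition 1** *The following rules are blind.*

*(a) Weighted quantiles $T_i(x)=\inf\{t>0:\sum_jw_{ij}\mathbb 1_{\{x_j>t\}}\le\pi\}$, where $w_{ij}\ge0$ and $\sum_jw_{ij}=1$.*

*(b) The rule for which $(\log T_i(x))_i$ is the minimiser of smallest Euclidean norm of $v\mapsto\sum_i\chi(\log x_i-v_i)+J(v)$, where $J:\mathbb R^n\to[0,\infty]$ is convex, lower semicontinuous and not identically infinite.*

*(c) The rule $x\mapsto(T_i(\sigma_1x_1,\dots,\sigma_nx_n)/\sigma_i)_i$, where $T$ is blind and the $\sigma_i$ are positive.*

Case (a) includes $X_{n-k,n}$, and kernel and nearest-neighbour quantiles. Case (b) includes linear, lasso, spline and isotonic quantile regression with fixed tuning parameters.

For a blind rule there is a function $\tau_i\in(0,\infty]$ of $(X_j)_{j\ne i}$ such that $i\in S(T)$ if and only if $X_i>\tau_i$, and in that case $T_i=\tau_i$ (Lemma 1). Define

$$\delta_n(s)=\frac1n\sum_{i=1}^n\mathbb E|q(\tau_i)^s-1|,\qquad \delta_n=\delta_n(1)=\frac{\mathbb E|S(T)\,\triangle\,S(u)|}k.$$

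So $k\delta_n$ is the expected number of observations that $T$ and $u$ classify differently. Our first result needs no tail assumption.

**Theorem 1** *For every blind rule $T$ and all $1\le k<n$,*

$$\mathbb E\big[(M(T)-M(u))^2\big]=\mathbb E\sum_{i\in S(T)\triangle S(u)}\mathrm{AE}_f(X_i)^2.\tag{3}$$

*Moreover,*

$$\mathbb E\bigg[\Big(\sum_{i\in S(T)}\frac1{q(T_i)}-N(u)\Big)^2\bigg]\le k\,\delta_n(-1).\tag{4}$$

For Pareto data and $f=\log$, the right-hand side of (3) is exactly $\gamma^2k\delta_n$. Identity (3) remains true, with the same proof, if each of the independent variables $X_i$ has its own $F$, $f$ and $u$.

From now on $k\to\infty$ and $k/n\to0$. We use the following condition.

$\mathcal H(\gamma,a)$: The function $U$ is regularly varying with index $\gamma>0$. Near infinity, $f$ has a positive continuous derivative which is regularly varying with index $a-1$, and $\theta:=a\gamma\in[0,1/2)$.

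Define the remainder $R_n$ by

$$\frac{\widehat{\mathrm{AE}}_f(T)}{\mathrm{AE}_f(u)}-1=\left(\frac{\widehat{\mathrm{AE}}_f(u)}{\mathrm{AE}_f(u)}-1\right)+\left(\frac{\overline{\mathrm{AE}}_f(T)}{\mathrm{AE}_f(u)}-1\right)+R_n.\tag{5}$$

The second bracket is the change of target caused by moving the thresholds. It plays the role of the term $a\gamma(N(u)/k-1)$ in (2). Our main result is the following.

**Theorem 2** *Assume $\mathcal H(\gamma,a)$, with $a>0$ or $f=\log$, and let $T$ be blind for each $n$.*

*(i) If $\delta_n\to0$, then $R_n=O_{\mathbb P}(\sqrt{\delta_n/k})$.*

*(ii) If $\mathbb E|N(T)-k|=o(k)$, then $R_n=o_{\mathbb P}(k^{-1/2})$ if and only if $\delta_n\to0$.*

*For the other functions $f$ allowed by $\mathcal H(\gamma,0)$, statement (i) holds with $\delta_n(2)$ in place of $\delta_n$.*

A second-order condition is needed only to evaluate the change of target. We use the standard one (de Haan and Ferreira 2006), together with the bias condition.

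$\mathcal C_2(\gamma,\rho,A)$: For some $\rho\le0$ and a measurable function $A$ of constant sign tending to $0$, one has $\sqrt kA(n/k)=O(1)$ and

$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\int_1^xy^{\rho-1}\,dy\quad\text{for all }x>0.$$

**Corollary 1** *Assume $\mathcal H(\gamma,a)$ and take $T=X_{n-k,n}$. Then $R_n=O_{\mathbb P}(k^{-3/4})$. If $\mathcal C_2(\gamma,\rho,A)$ also holds, then (5) reduces to (2).*

Altering $X$ and $f$ below a fixed level leaves (2) unchanged with probability tending to 1. Corollary 1 therefore contains the representation in Theorem 1 of Stupfler (2019) in full.

For general rules, we must also prevent thresholds from falling far below $u$ too often. We assume that

$$\sum_{i\in S(T)}(u/T_i)^\eta=O_{\mathbb P}(k)\quad\text{for some }\eta>-\rho/\gamma.\tag{6}$$

**Theorem 3** *Assume $\mathcal C_2(\gamma,\rho,A)$. Let $T$ be blind, with $\delta_n\to0$, and suppose that (6) holds.*

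*(i) If $\mathbb E(\log X)^2<\infty$, then*

$$\widehat\gamma(T)=\widetilde\gamma(k)+o_{\mathbb P}(k^{-1/2}).\tag{7}$$

*(ii) If $f(x)=x^a$ with $0<\theta=a\gamma<1/2$, and $\delta_n(-1)\to0$, then*

$$\frac{\widehat{\mathrm{AE}}_f(T)}{\mathrm{AE}_f(u)}-1=\left(\frac{\widehat{\mathrm{AE}}_f(u)}{\mathrm{AE}_f(u)}-1\right)+a\gamma\left(\frac{N(u)}{N(T)}-1\right)-Q_n+o_{\mathbb P}(k^{-1/2}),\tag{8}$$

*where $Q_n=N(T)^{-1}\sum_{i\in S(T)}\phi(1/q(T_i))$ and $\phi(r)=\theta(r-1)-(r^\theta-1)\ge0$.*

The term $Q_n$ is quadratic in the threshold errors. It is negligible for one $\sqrt k$-consistent threshold, which is why it does not appear in (2). Section 3.3 shows that it cannot be dropped in general.

By (1) and (7), $\widehat\gamma(T)$ is first-order equivalent to the ordinary Hill estimator. In particular, if $\sqrt kA(n/k)\to\lambda$, then

$$\sqrt k(\widehat\gamma(T)-\gamma)\xrightarrow{d}\mathcal N\big(\lambda/(1-\rho),\gamma^2\big).$$

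Since (7) is a marginal statement, the joint limit theorem for Hill estimators in Stupfler (2019, Theorem 4) also carries over when each margin has its own rule satisfying Theorem 3(i).

## 3 Applications

We now observe $Y_i=\sigma_iX_i$, where the unknown scales $\sigma_i>0$ are determined by covariates independent of $(X_j)_j$. Throughout this section $X$ is heavy-tailed and

$$F(x)=O(x^\kappa)\quad\text{as }x\downarrow0,\text{ for some }\kappa>0.\tag{9}$$

A blind rule applied to the $Y_i$ gives thresholds $\widehat Y_i$. The rule $T_i=\widehat Y_i/\sigma_i$ is then blind by Proposition 1(c), and

$$\widehat\gamma(T)=\frac{\sum_i\log(Y_i/\widehat Y_i)\mathbb 1_{\{Y_i>\widehat Y_i\}}}{\sum_i\mathbb 1_{\{Y_i>\widehat Y_i\}}}$$

can be computed from the data. Relationship (7) says that nothing is lost, to first order, by not knowing the scales.

### 3.1 Regression quantile thresholds

Let $z_1,\dots,z_n\in\mathbb R^p$, where $p$ may depend on $n$. Suppose that $\mathcal V=\{(z_i^\top b)_i:b\in\mathbb R^p\}$ contains the constant vectors and $(\log\sigma_i)_i$. Let $(\log\widehat Y_i)_i$ minimise $\sum_i\chi(\log Y_i-v_i)$ over $v\in\mathcal V$. Ties between minimisers are broken in any way that gives a blind rule, for instance as in Proposition 1(b).

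**Theorem 4** *Suppose $p=o(k)$.*

*(i) For every sequence of designs, $\delta_n\to0$. If in addition $F$ is continuously differentiable near infinity and $xF'(x)/\overline F(x)\to1/\gamma$, then $\delta_n=O(\sqrt{p/k})$. In that case $R_n=O_{\mathbb P}(p^{1/4}k^{-3/4})$ under $\mathcal H(\gamma,a)$ with $a>0$ or $f=\log$.*

*(ii) Let the $z_i$ be independent and identically distributed, with $\mathbb Ez_iz_i^\top=I_p$ and $\mathbb E\exp(b^\top z_i)\le K\exp(K\|b\|^2)$ for all $b$ and a fixed $K$. Then the bound in (6) holds for every $\eta>0$. Consequently (7) holds under $\mathcal C_2(\gamma,\rho,A)$.*

Part (i) has no condition on leverages or eigenvalues. Neither part loses a logarithmic factor in the dimension or restricts the growth of $k$ from below.

### 3.2 Local quantile thresholds

Let the covariates be deterministic. Attach to each $i$ a set $I_i\ni i$ of $\ell$ indices, for example its nearest neighbours. These sets may overlap arbitrarily. Let $\widehat Y_i$ be the $(m+1)$th largest of $(Y_j)_{j\in I_i}$, where $m=\lfloor\pi\ell\rfloor$. This rule is of the form in Proposition 1(a).

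**Theorem 5** *Suppose that $m\to\infty$ and $\omega_n:=\max_i\max_{j\in I_i}|\log(\sigma_j/\sigma_i)|\to0$. Then $\delta_n(s)\to0$ for every real $s$, and the bound in (6) holds for every $\eta>0$. Consequently, under $\mathcal C_2(\gamma,\rho,A)$, (7) holds, and so does (8) when $0<a\gamma<1/2$.*

Both $1/m$ and $\omega_n$ may tend to zero arbitrarily slowly. The tail index is thus estimated at the oracle rate, with the oracle bias and variance, however slowly the scale function is estimated.

### 3.3 Sharpness of the conditions

Take $\sigma_i=1$ and split the sample into $p$ groups of size $\ell$, with $n=p\ell$ and $k=pm$. Let $T^\circ_i$ be the $(m+1)$th largest observation in the group of $i$. This is a rule of the type in Section 3.2. It is also a regression quantile on the $p$ group indicators. Below, Pareto means $\overline F(x)=x^{-1/\gamma}$ for $x\ge1$, a case with no second-order bias.

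**Theorem 6** *(i) Let $X$ be Pareto and $1\le p\le k$. Then $\widehat\gamma(T^\circ)-\widetilde\gamma(k)=O_{\mathbb P}(p^{1/4}k^{-3/4})$, and for some $c>0$,*

$$\liminf_{n\to\infty}\mathbb P\big(|\widehat\gamma(T^\circ)-\widetilde\gamma(k)|\ge c\,p^{1/4}k^{-3/4}\big)>0.$$

*In particular, (7) holds for $T^\circ$ if and only if $p=o(k)$.*

*(ii) Assume $\mathcal C_2(\gamma,\rho,A)$, $f(x)=x^a$ with $0<\theta<1/2$, and $p=o(k)$. For $T^\circ$, one has $Q_n=O_{\mathbb P}(p/k)$, and $kQ_n/p\to\theta(1-\theta)/2$ in probability if $p\to\infty$. Hence $Q_n$ can be omitted from (8) if and only if $p=o(\sqrt k)$.*

*(iii) Let $X$ be Pareto, $p=o(k)$ and $\liminf p^3/k>0$. There is a rule $T$, constant within groups and with $0\le\log(T_i/u)\le\gamma\sqrt{p/k}$, for which (7) fails.*

Part (i) shows that the rates in Corollary 1 and Theorem 4(i) cannot be improved. It concerns equivalence with $\widetilde\gamma(k)$; the estimator itself can be asymptotically normal even for bounded $m$ (Chen et al. 2022). Part (iii) shows that, without blindness, thresholds converging at the parametric rate do not guarantee (7) beyond $p=o(k^{1/3})$.

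## 4 Conclusion and discussion

For blind thresholds, the cost of randomness is the expected sum of squared average excesses over the misclassified observations. This identity extends the representation of Stupfler (2019) from one threshold to as many as $n$, and gives a necessary and sufficient condition and a sharp remainder.

Three restrictions remain. First, independence is used throughout, so our results do not contain the dependent-data results cited in the Introduction. Second, the asymptotic statements assume a common distribution up to scale, although (3) does not. Third, blindness can be lost when a tuning parameter is chosen from the responses. It also need not hold for the arbitrary scalar estimators in Theorem 3 of Stupfler (2019). An approximate version of (3) for nearly blind rules would be a natural next step.

## Appendix: proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the design. We write $\mathrm{AE}$ for $\mathrm{AE}_f$. Asymptotic inequalities are understood for large $n$.

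### A.1 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* (a) Let $i,j$ be exceedances, labelled so that $T_i(x)\le T_j(x)$. Moving $x_j$ within $(T_j(x),\infty)$ does not change $t\mapsto\sum_lw_{il}\mathbb 1_{\{x_l>t\}}$ on $(0,T_i(x)]$. The infimum defining $T_i$ is attained, so $T_i$ ignores $j$.

(b) The criterion is coercive, so its minimisers form a nonempty closed convex set. The element $v^*$ of smallest norm is the limit, as $\epsilon\downarrow0$, of the minimisers obtained by adding $\epsilon\|v\|^2$. These are continuous in $x$, so $T$ is Borel.

Moving $x_j$ within $(T_j(x),\infty)$ changes the criterion by a constant on a neighbourhood of $v^*$. Hence $v^*$ is still a local, and so global, minimiser, and the old and new sets of minimisers coincide near $v^*$. A local minimiser of the norm on a convex set is global. Thus every $T_i$ ignores $j$.

(c) This follows directly from Definition 2. ∎

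**Lemma 1** *Let $T$ be blind.*

*(a) There are Borel functions $\tau_i$ of $(x_l)_{l\ne i}$, with values in $(0,\infty]$, such that $x_i>T_i(x)$ if and only if $x_i>\tau_i$, and in that case $T_i(x)=\tau_i$.*

*(b) Fix $i\ne j$ and all the other coordinates. Write $(x,y)$ for $(x_i,x_j)$, $\alpha(y)=\tau_i$, $\beta(x)=\tau_j$ and $R=\{(x,y):x>\alpha(y),\ y>\beta(x)\}$. Possibly after exchanging $i$ and $j$, either $R$ is empty, or $\alpha$ equals a constant $\alpha_\infty$ on $R$ and $R=\{(x,y):x\in B,\ y>\beta(x)\}$ for a Borel set $B\subset(\alpha_\infty,\infty)$.*

*Proof.* (a) Fix the other coordinates, and apply Definition 2 with $i=j$. If some value of $x_i$ exceeds its threshold $t$, then $T_i=t$ for all $x_i>t$. Two such values give the same $t$, as one sees by taking $x_i$ large. The values of $x_i$ that exceed their threshold therefore form an interval $(\tau_i,\infty)$, possibly empty, on which $T_i=\tau_i$. Finally $\tau_i$ is the infimum of the rational points of this interval, so it is Borel.

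(b) Let $b_1$ be the infimum of those $b>0$ for which $\alpha$ is constant and finite on $(b,\infty)$, with $\inf\emptyset=\infty$. Call the constant $\alpha_\infty$. Define $b_2$ and $\beta_\infty$ likewise from $\beta$.

Suppose that $T_i$ ignores $j$ at $(x,y)\in R$. For $y'>\beta(x)$ we have $T_i(x,y')=\alpha(y)<x$, so $\alpha(y')=\alpha(y)$ by (a). Hence $\beta(x)\ge b_1$. By blindness,

$$R=R_1\cup R_2,\qquad R_1=R\cap\{\beta(x)\ge b_1\},\qquad R_2=R\cap\{\alpha(y)\ge b_2\}.$$

On $R_1$ we have $y>b_1$, so $\alpha(y)=\alpha_\infty$. If $R_1$ is nonempty, it thus has the stated form with $B=\{x>\alpha_\infty:\beta(x)\ge b_1\}$. The same holds symmetrically for $R_2$.

Suppose that both $R_1\setminus R_2$ and $R_2\setminus R_1$ are nonempty. Then $b_1,b_2$ are finite, $\alpha_\infty<b_2$ and $\beta_\infty<b_1$. A point with both coordinates large then lies in $R$ but in neither $R_1$ nor $R_2$, a contradiction. So $R=R_1$ or $R=R_2$. ∎

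Put $\xi(x,t)=[f(x)-f(t)-\mathrm{AE}(t)]\mathbb 1_{\{x>t\}}$, $\xi(x,\infty)=0$ and $V(t)=\mathbb E\xi(X,t)^2$. Then $\mathbb E\xi(X,t)=0$ and $M(T)=\sum_i\xi(X_i,\tau_i)$. The next variance formula is classical; see Efron and Johnstone (1990).

**Lemma 2** *One has $V(t)=\int_t^\infty\mathrm{AE}(x)^2\,dF(x)\le\operatorname{Var}f(X)$ and $\mathbb E[\xi(X,t)\xi(X,t')]=V(t\vee t')$.*

*Proof.* Let $\varphi(v)=f(U(1/v))$, $H(v)=v^{-1}\int_0^v\varphi$ and $W(v)=\int_0^v\varphi^2-vH(v)^2$. Then $V(t)=W(\overline F(t))$, $W(0+)=0$ and $W(1)=\operatorname{Var}f(X)$. The function $W$ is locally absolutely continuous, with $W'=(H-\varphi)^2$ almost everywhere. Since $\mathrm{AE}(X)=(H-\varphi)(\overline F(X))$ almost surely, the first claim follows. For $t\le t'$, the difference $\xi(X,t)-\xi(X,t')$ is constant on $\{X>t'\}$, which gives the second. ∎

*Proof of Theorem 1.* We may condition on the covariates. Let $i\ne j$. Conditioning on $(X_l)_{l\ne i}$ shows that $\xi(X_i,\tau_i)$ and $\xi(X_i,u)$ are both orthogonal to $\xi(X_j,u)$.

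Next condition on $(X_l)_{l\ne i,j}$. The product $\xi(X_i,\tau_i)\xi(X_j,\tau_j)$ is integrable by Lemma 2, and vanishes outside $R$. By Lemma 1(b), its conditional mean is zero or, up to exchanging $i$ and $j$, equals

$$\int_B\xi(x,\alpha_\infty)\left[\int\xi(y,\beta(x))\,dF(y)\right]dF(x)=0.$$

The terms $\xi(X_i,\tau_i)-\xi(X_i,u)$ are therefore orthogonal. Given $(X_l)_{l\ne i}$, Lemma 2 shows that the $i$th term has second moment

$$|V(\tau_i)-V(u)|=\int\mathrm{AE}(x)^2\,|\mathbb 1_{\{x>\tau_i\}}-\mathbb 1_{\{x>u\}}|\,dF(x).\tag{10}$$

Summing over $i$ proves (3).

For (4) we may assume $\delta_n(-1)<\infty$, so that every $\tau_i$ is finite almost surely. Let $\lambda_i=\mathbb 1_{\{X_i>\tau_i\}}/q(\tau_i)$ and $\mu_i=\mathbb 1_{\{X_i>u\}}$. Both have conditional mean $\pi$ given $(X_l)_{l\ne i}$. Hence $\mathbb E\lambda_i\mu_j=\mathbb E\mu_i\mu_j=\pi^2$ for $i\ne j$. By Lemma 1(b), the conditional mean of $\lambda_i\lambda_j$ given $(X_l)_{l\ne i,j}$ is at most $\pi\int_BdF/q(\alpha_\infty)\le\pi^2$. The cross terms in $\mathbb E(\sum_i(\lambda_i-\mu_i))^2$ are thus nonpositive. A direct calculation gives $\mathbb E(\lambda_i-\mu_i)^2=\pi\,\mathbb E|q(\tau_i)^{-1}-1|$, and (4) follows. ∎

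### A.2 Proofs of Theorem 2 and Corollary 1

For large $t$ we have $\overline F(t)\mathrm{AE}(t)=I(t):=\int_t^\infty f'\overline F$. Under $\mathcal H(\gamma,a)$, Karamata's theorem gives

$$\mathrm{AE}(t)\sim\gamma tf'(t)/(1-\theta).\tag{11}$$

So $\overline F(x)^\theta\mathrm{AE}(x)$ and $x\overline F(x)^\gamma$ are slowly varying. By Potter's bounds, for each $\epsilon>0$ there are $t_0$ and $C$ such that, for $x\ge t_0$,

$$\left|\log\frac{q(x)^\theta\mathrm{AE}(x)}{\mathrm{AE}(u)}\right|+\left|\log\frac{q(x)^\gamma x}u\right|\le C+\epsilon|\log q(x)|.\tag{12}$$

We always take $t_0$ with $F(t_0)>0$.

**Lemma 3** *Assume $\mathcal H(\gamma,a)$. Let $s=1$ if $a>0$ or $f=\log$, and $s=2$ otherwise.*

*(a) $|V(t)-V(u)|\le C\pi\,\mathrm{AE}(u)^2|q(t)^s-1|$ for all $t\in(0,\infty]$.*

*(b) $V(u)-V(t)\ge c\pi\,\mathrm{AE}(u)^2(1-q(t))$ for $t\ge u$.*

*(c) The sequence $M(u)^2/(k\,\mathrm{AE}(u)^2)$ is uniformly integrable.*

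*Proof.* We integrate in Lemma 2 with the substitution $z=q(x)$. For $x\ge u$ and small $\epsilon$, (12) gives

$$c\,q(x)\le\mathrm{AE}(x)^2/\mathrm{AE}(u)^2\le Cq(x)^{-2\theta-2\epsilon},\qquad 2\theta+2\epsilon<1.$$

This yields (b), and (a) for $t\ge u$.

For $t_0\le x\le u$ the same ratio is at most $Cq(x)^{s-1}$. This follows from (12), or from $\mathrm{AE}(x)\to\gamma$ when $f=\log$, and yields (a) for $t_0\le t\le u$. For $t<t_0$, the left-hand side of (a) is at most $\operatorname{Var}f(X)$, while $\pi\,\mathrm{AE}(u)^2(q(t)^s-1)$ is bounded away from zero.

For (c), Potter's bounds and (11) give $0\le f(x)-f(u)\le C\,\mathrm{AE}(u)(x/u)^{a+\epsilon}$ for $x\ge u$. Choose $\epsilon$ with $(2+\epsilon)(a+\epsilon)<1/\gamma$. Then $\mathbb E|\xi(X,u)|^{2+\epsilon}\le C\pi\,\mathrm{AE}(u)^{2+\epsilon}$. Rosenthal's inequality shows that $M(u)/(\sqrt k\,\mathrm{AE}(u))$ is bounded in $L^{2+\epsilon}$. ∎

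*Proof of Theorem 2.* Let

$$\Delta_n=\frac{M(T)-M(u)}{\sqrt k\,\mathrm{AE}(u)},\qquad G_n=\frac{M(u)}{\sqrt k\,\mathrm{AE}(u)}.$$

When $N(T)N(u)>0$,

$$\sqrt kR_n=\frac k{N(T)}\left[\Delta_n+G_n\,\frac{N(u)-N(T)}{N(u)}\right].\tag{13}$$

By (3), (10) and Lemma 3(a), $\mathbb E\Delta_n^2\le C\delta_n(s)$. Also $N(u)/k\to1$ in probability, $G_n=O_{\mathbb P}(1)$, and $\mathbb E|N(T)-N(u)|\le k\delta_n\le k\delta_n(s)$. This proves (i) and the last assertion.

For necessity in (ii), suppose $\sqrt kR_n\to0$ in probability. Since $N(T)/k\to1$ in probability, (13) gives $\Delta_n\to0$ in probability. Moreover $\Delta_n$ is bounded in $L^2$, because $k\delta_n\le\mathbb EN(T)+k$. Lemma 3(c) and the Cauchy–Schwarz inequality then give $\mathbb E\Delta_nG_n\to0$.

On the other hand, the orthogonality established above and Lemmas 2 and 3(b) give

$$-\mathbb E\Delta_nG_n=\frac{\sum_i\mathbb E[V(u)-V(u\vee\tau_i)]}{k\,\mathrm{AE}(u)^2}\ge\frac cn\sum_i\mathbb E(1-q(\tau_i))_+.$$

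Therefore

$$\delta_n=\left(\frac{\mathbb EN(T)}k-1\right)+\frac2n\sum_i\mathbb E(1-q(\tau_i))_+\to0.\qquad∎$$

We shall use the following elementary fact. If $B$ has the $\mathrm{Beta}(m,\ell-m)$ law and $m\to\infty$, then $\mathbb E(\ell B/m)^s=1+O(1/m)$ for each real $s$, by the formula for Beta moments. Applying this with $s$ and $2s$ gives

$$\mathbb E|(\ell B/m)^s-1|=O(m^{-1/2}).\tag{14}$$

Also, let $g(v)=\log(v^{-\gamma}U(v))$. Under $\mathcal C_2(\gamma,\rho,A)$, the function $|A|$ is regularly varying with index $\rho$, and

$$\frac{g(vx)-g(v)}{A(v)}\to\int_1^xy^{\rho-1}dy\ \text{ locally uniformly},\qquad |g(vx)-g(v)|\le C|A(v)|x^\epsilon.\tag{15}$$

The inequality holds for each $\epsilon>0$, all $x\ge1$ and large $v$ (de Haan and Ferreira 2006, Appendix B.2).

*Proof of Corollary 1.* Here $\overline F(\tau_i)$ has the $\mathrm{Beta}(k,n-k)$ law. By (14), $\delta_n(s)=O(k^{-1/2})$ for $s=-1,1,2$, and Theorem 2 gives $R_n=O_{\mathbb P}(k^{-3/4})$.

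Let $t=X_{n-k,n}$ and $r=1/q(t)$. By (4), $r=N(u)/k+O_{\mathbb P}(k^{-3/4})$, so $r-1=O_{\mathbb P}(k^{-1/2})$. Since $t=U(rn/k)$ almost surely, (15) gives $t/u-1=\gamma(r-1)+o_{\mathbb P}(k^{-1/2})$. By (11) and local uniformity of regular variation,

$$\frac{I(t)}{I(u)}-1=-(1+o_{\mathbb P}(1))\frac{1-\theta}\gamma\left(\frac tu-1\right).$$

Thus $\mathrm{AE}(t)/\mathrm{AE}(u)=rI(t)/I(u)=1+\theta(r-1)+o_{\mathbb P}(k^{-1/2})$. Substituting in (5) gives (2). ∎

### A.3 Proof of Theorem 3

**Lemma 4** *Assume $\mathcal C_2(\gamma,\rho,A)$, and let $f=\log$, or $f(x)=x^a$ with $0<\theta<1/2$. Define*

$$e_n(t)=\frac{|\mathrm{AE}(t)/\mathrm{AE}(u)-q(t)^{-\theta}|}{|A(n/k)|}.$$

*Then $\lim_{h\downarrow0}\limsup_n\sup_{|q(t)-1|\le h}e_n(t)=0$. Moreover $e_n(t)\le C/q(t)$ for $t\ge u$, and for each $\eta'>-\rho/\gamma$, $e_n(t)\le C(u/t)^{\eta'}$ for $0<t\le u$.*

*Proof.* Let $v=1/\overline F(t)$ and $w=n/k$. As $U(v)\le t\le U(v+)$, (15) gives $t/U(v)=1+o(A(v))$ when $t\to\infty$. Given $X>t$, the variable $X$ has the law of $U(v)P^\gamma e^{g(vP)-g(v)}$, where $\mathbb P(P>x)=1/x$ for $x\ge1$. By (15), Potter's bounds and dominated convergence,

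$$\mathrm{AE}(t)=\kappa_0U(v)^a\exp\{(\kappa_1+o(1))A(v)\}\quad\text{as }t\to\infty,$$

for constants $\kappa_0>0$ and $\kappa_1$, with $a=0$ when $f=\log$. Writing $q=q(t)=w/v$, we obtain $\mathrm{AE}(t)/\mathrm{AE}(u)=q^{-\theta}e^\Lambda$, where

$$\Lambda=a[g(v)-g(w)]+(\kappa_1+o(1))A(v)-(\kappa_1+o(1))A(w).$$

The first claim follows by local uniformity.

For $t\ge t_0$, (12) gives $|e^\Lambda-1|\le C|\Lambda|e^{\epsilon|\log q|}$. By (15) and Potter's bounds for $|A|$,

$$|\Lambda|\le C|A(w)|q^{-\epsilon}\ \ (t\ge u),\qquad |\Lambda|\le C|A(w)|q^{-\rho+2\epsilon}\ \ (t_0\le t\le u).$$

In the second range, (12) also gives $q^{\gamma-\epsilon}\le Cu/t$. Taking $\epsilon$ small proves both bounds for $t\ge t_0$.

For $t<t_0$, the numerator of $e_n(t)$ is at most $C(1+\log(t_0/t))\le Ct^{-\eta'}$. Since $\rho+\gamma\eta'>0$, we have $|A(w)|u^{\eta'}\to\infty$, which completes the proof. ∎

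*Proof of Theorem 3.* We first show that $\sum_{i\in S(T)}e_n(T_i)=o_{\mathbb P}(k)$. Fix $h\in(0,1)$ and split the sum into three parts.

The terms with $|q(T_i)-1|\le h$ contribute at most $N(T)\sup_{|q(t)-1|\le h}e_n(t)$.

The terms with $q(T_i)<1-h$ have total expectation at most $C\pi\sum_i\mathbb P(q(\tau_i)<1-h)\le Ck\delta_n/h$.

The number of terms with $q(T_i)>1+h$ has expectation

$$\pi\sum_i\mathbb E\big[q(\tau_i)\mathbb 1_{\{q(\tau_i)>1+h\}}\big]\le2k\delta_n/h.$$

Take $\eta'\in(-\rho/\gamma,\eta)$ in Lemma 4. Hölder's inequality and (6) show that these terms contribute $o_{\mathbb P}(k)$.

Letting $n\to\infty$ and then $h\downarrow0$ proves the claim. Since $A(n/k)=O(k^{-1/2})$ and $N(T)/k\to1$ in probability,

$$\frac{\overline{\mathrm{AE}}_f(T)}{\mathrm{AE}(u)}=\frac1{N(T)}\sum_{i\in S(T)}q(T_i)^{-\theta}+o_{\mathbb P}(k^{-1/2}).$$

For $f=\log$ we have $\theta=0$, and Theorem 2(i) gives (7). For (ii), write $r^\theta-1=\theta(r-1)-\phi(r)$ with $r=1/q(T_i)$. By (4), $\sum_{i\in S(T)}1/q(T_i)=N(u)+o_{\mathbb P}(\sqrt k)$. Substituting in (5) and using Theorem 2(i) gives (8). ∎

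### A.4 Proof of Theorem 4

Let $L_i=\log(X_i/u)$ and $\widehat v_i=\log(T_i/u)$. Since $(\log(\sigma_iu))_i\in\mathcal V$, the vector $\widehat v$ minimises $\sum_i\chi(L_i-v_i)$ over $\mathcal V$.

*Proof of (i).* We work with a fixed design; all bounds are uniform in it.

*Step 1: duality.* For $y\in\mathbb R^n$ let $\Gamma(y)=\sum_i\chi(y_i)-\min_{v\in\mathcal V}\sum_i\chi(y_i-v_i)$. Let $\mathcal D=\{\nu\in[0,1]^n:\nu-\pi\mathbf 1\perp\mathcal V\}$. Because $\chi(y)=\max_{0\le\nu\le1}(\nu-\pi)y$, linear programming duality gives

$$\Gamma(y)=\min_{\nu\in\mathcal D}\sum_i|y_i|\,|\nu_i-\mathbb 1_{\{y_i>0\}}|.\tag{16}$$

The minimisers are the regression rank scores of Gutenbrunner and Jurečková (1992). Any minimiser $\nu$ satisfies, for $h>0$,

$$\sum_i|\nu_i-\mathbb 1_{\{y_i>0\}}|\le\#\{i:|y_i|\le h\}+\Gamma(y)/h.\tag{17}$$

For $y=L$, complementary slackness gives $\nu_i=\mathbb 1_{\{L_i>\widehat v_i\}}$ whenever $L_i\ne\widehat v_i$. Almost surely there are at most $p$ exceptions. Indeed, $p+1$ independent variables with continuous laws lie in a given proper subspace with probability zero. Hence

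$$k\delta_n\le p+n\mathbb P(|L_1|\le h)+\mathbb E\Gamma(L)/h.\tag{18}$$

*Step 2: a reference sample.* Define

$$\widetilde L_i=-\frac{\log q(X_i)}{1-\pi}\ \text{ if }X_i>u,\qquad \widetilde L_i=\frac1\pi\log\frac{F(X_i)}{1-\pi}\ \text{ otherwise}.$$

These variables are independent with density $\pi(1-\pi)e^{-\chi}$, and almost surely have the same signs as the $L_i$. We claim that $\mathbb E\Gamma(\widetilde L)\le p$. This is a known inequality for log-concave densities (see Bobkov and Madiman 2011), and its proof is short.

Given the projection of $\widetilde L$ on $\mathcal V^\perp$, its projection $w$ on $\mathcal V$ has density proportional to $e^{-\Phi}$. Here $\Phi$ is convex and Lipschitz and grows linearly. If $w_0$ minimises $\Phi$, then

$$\Gamma(\widetilde L)=\Phi(w)-\Phi(w_0)\le\langle\nabla\Phi(w),w-w_0\rangle.$$

Integration by parts shows that the right-hand side has conditional mean $\dim\mathcal V\le p$.

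Let $\widetilde\nu$ minimise (16) for $y=\widetilde L$. Since $n\mathbb P(|\widetilde L_1|\le h)\le2kh$, taking $h=\sqrt{p/k}$ in (17) bounds $\sum_i|\widetilde\nu_i-\mathbb 1_{\{L_i>0\}}|$ by a variable with mean at most $3\sqrt{kp}$.

*Step 3: comparison.* Let $\iota=0$ under the additional condition on $F'$, and $\iota=1$ otherwise. We claim that $|L_i|\le C(|\widetilde L_i|+\iota)$ almost surely.

First, $|\widetilde L_i|\ge|\log q(X_i)|$. This is clear for $X_i>u$. For $X_i\le u$ it follows from $|\widetilde L_i|\ge(q(X_i)-1)/(1-\pi)$. If $X_i\ge t_0$, then $|L_i|\le C(|\log q(X_i)|+\iota)$, by Potter's bounds or by integrating the condition on $F'$. If $X_i<t_0$, then (9) gives

$$|\widetilde L_i|\ge\frac{|\log F(X_i)|}{2\pi}\ge\frac c\pi(1+|\log X_i|),$$

while $|L_i|\le C/\pi+|\log X_i|$. The claim follows.

The set $\mathcal D$ does not depend on $y$, so $\widetilde\nu$ is feasible in (16) for $y=L$. Therefore $\mathbb E\Gamma(L)\le C(p+\iota\sqrt{kp})$.

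For fixed $h$, $n\mathbb P(|L_1|\le h)/k\to e^{h/\gamma}-e^{-h/\gamma}$. Letting $n\to\infty$ and then $h\downarrow0$ in (18) gives $\delta_n\to0$. Under the condition on $F'$, we have $n\mathbb P(|L_1|\le h)\le Ckh$ for $h\le1$. The choice $h=\sqrt{p/k}$ then gives $\delta_n\le C\sqrt{p/k}$. The bound on $R_n$ follows from Theorem 2(i).

*Proof of (ii).* Write $\widehat v_i=z_i^\top\widehat b$. Let $b_{-i}$ be the minimiser of smallest norm of $\Phi_{-i}(b)=\sum_{j\ne i}\chi(L_j-z_j^\top b)$, and put $\zeta_i=z_i^\top b_{-i}$.

*Step 1: if $i\in S(T)$, then $\zeta_i\le\widehat v_i$.* Otherwise, a small move from $\widehat b$ towards $b_{-i}$ would strictly decrease $\chi(L_i-z_i^\top b)$ without increasing $\Phi_{-i}$. This contradicts the optimality of $\widehat b$. Leave-one-out comparisons of this kind appear in Gibbs et al. (2025).

*Step 2: $\max_i\|b_{-i}\|\le1$ with probability tending to 1.* Let $\psi_j=\mathbb 1_{\{L_j>0\}}-\pi$. The identity of Knight (1998) reads

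$$\chi(L_j-v)-\chi(L_j)=-v\psi_j+\int_0^v(\mathbb 1_{\{L_j>0\}}-\mathbb 1_{\{L_j>y\}})\,dy.$$

Let $J_+=\{j:0<L_j\le1/4\}$ and $J_-=\{j:-1/4<L_j\le0\}$. The integral is always nonnegative. It is at least $1/4$ if $j\in J_\pm$ and $\pm v\ge1/2$.

With probability tending to 1, both $J_+$ and $J_-$ have at least $ck$ elements, and they are independent of the design. The Paley–Zygmund inequality gives $\mathbb P(|z_1^\top b|\ge1/2)\ge c$ for all unit vectors $b$. Half-spaces have Vapnik–Chervonenkis dimension $p+1=o(k)$, so their empirical frequencies over $J_+$ and over $J_-$ converge uniformly. Hence, with probability tending to 1, for all $i$ and all unit vectors $b$,

$$\Phi_{-i}(b)-\Phi_{-i}(0)\ge ck-\frac14-\Big\|\sum_j\psi_jz_j\Big\|-\max_j\|\psi_jz_j\|.$$

Each of the last two terms has second moment at most $kp=o(k^2)$. The right-hand side is thus positive with probability tending to 1, and convexity gives the claim.

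*Step 3: conclusion.* On the event of Step 2, Step 1 gives

$$\sum_{i\in S(T)}(u/T_i)^\eta\le\sum_ie^{-\eta\zeta_i}\mathbb 1_{\{L_i>\zeta_i\}}\mathbb 1_{\{\|b_{-i}\|\le1\}}.$$

We have $\overline F(ue^\zeta)\le C\pi e^{2|\zeta|/\gamma}$ for all real $\zeta$. For $ue^\zeta\ge t_0$ this is Potter's bound, and otherwise it holds because $\pi u^{2/\gamma}\to\infty$. The variables $L_i$, $z_i$ and $b_{-i}$ are independent. By the sub-Gaussian assumption, each term on the right has mean at most $C\pi$. This proves (6), and Theorem 3(i) gives (7). ∎

### A.5 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* The variable $\tau_i$ is the $m$th largest of $(\sigma_jX_j/\sigma_i)_{j\in I_i\setminus\{i\}}$. So $|\log(\tau_i/X^*)|\le\omega_n$, where $X^*$ is the $m$th largest of $(X_j)_{j\in I_i\setminus\{i\}}$. The variable $\overline F(X^*)$ has the $\mathrm{Beta}(m,\ell-m)$ law.

The ratios $\overline F(e^{\pm\omega_n}x)/\overline F(x)$ are bounded away from $0$ and $\infty$ for $x>0$, and tend to 1 as $x,n\to\infty$. By (14), uniformly in $i$, $q(\tau_i)\to1$ in probability and each of its real powers has bounded mean. Hence $\delta_n(s)\to0$.

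Next,

$$\mathbb E\sum_{i\in S(T)}(u/T_i)^\eta=\pi\sum_i\mathbb E[q(\tau_i)(u/\tau_i)^\eta].$$

Potter's bounds give $u/t\le C(1+q(t)^{2\gamma})(1+1/t)$ for all $t>0$. By the Cauchy–Schwarz inequality, it remains to bound $\mathbb E(X^*)^{-2\eta}$.

Fix an integer $d>2\eta/\kappa$. Since $m/\ell\to0$, the set $I_i\setminus\{i\}$ contains $2m$ disjoint blocks of size $d$. At least $m$ of their maxima are at most $X^*$. Therefore $\mathbb E(X^*)^{-2\eta}\le2\,\mathbb E[\max(X_1,\dots,X_d)^{-2\eta}]$, which is finite by (9). ∎

*Proof of Theorem 6.* For Pareto data and $f=\log$, $\mathrm{AE}(t)=\gamma$ for $t\ge1$. The variables $E_i=\gamma^{-1}\log X_i$ are standard exponential. The processes $\mathcal M_i(y)=\mathbb 1_{\{E_i\le y\}}-\min(E_i,y)$ are martingales in their joint filtration, with no common jumps, and

$$\xi(X_i,e^{\gamma y})=-\gamma[\mathcal M_i(\infty)-\mathcal M_i(y)]\quad\text{for }y\ge0.$$

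If the $\gamma^{-1}\log T_i$ are stopping times, then $M(T)-M(u)$ is the terminal value of a martingale with quadratic variation $\gamma^2D$, where $D=|S(T)\triangle S(u)|$. The Burkholder–Davis–Gundy inequality gives

$$\mathbb E(M(T)-M(u))^4\le C\,\mathbb ED^2.\tag{19}$$

(i) The thresholds $T^\circ_i$ are of this kind. Here $D=\sum_{j=1}^p|N_j-m|$, where $N_j$ counts the observations above $u$ in group $j$ and is binomial with parameters $(\ell,\pi)$. Its variance is $m(1-\pi)$ and its fourth central moment is at most $Cm^2$. Hence $\mathbb ED\ge c\sqrt{kp}$ and $\mathbb ED^2\le kp$.

By (3), $M(T^\circ)-M(u)$ has second moment of exact order $\sqrt{kp}$. By (19) and the Paley–Zygmund inequality, its modulus exceeds $c(kp)^{1/4}$ with probability at least $c$. Since $N(T^\circ)=k$, (13) gives

$$\widehat\gamma(T^\circ)-\widetilde\gamma(k)=\frac{M(T^\circ)-M(u)}k+O_{\mathbb P}(1/k).$$

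Both claims follow.

(ii) Theorem 5 gives (8). Here $Q_n=p^{-1}\sum_{j=1}^p\phi(r_j)$, where the $r_j$ are independent and $\pi/r_j$ has the $\mathrm{Beta}(m+1,\ell-m)$ law. Thus

$$\mathbb Er_j=1,\qquad\operatorname{Var}r_j=\frac{\ell-m}{\ell(m-1)}\sim\frac1m,\qquad\sqrt m(r_j-1)\xrightarrow{d}\mathcal N(0,1).$$

We have $0\le\phi(r)\le C(r-1)^2$, and $\phi(r)\sim\theta(1-\theta)(r-1)^2/2$ as $r\to1$. So $m\phi(r_j)$ is uniformly integrable, with mean tending to $\theta(1-\theta)/2$. Markov's inequality and the weak law of large numbers give the two claims about $Q_n$. It follows that $\sqrt kQ_n\to0$ in probability if and only if $p=o(\sqrt k)$.

(iii) Put $h=m^{-1/2}$, and let $\Xi_j$ be the sum over group $j$ of $\xi(X_i,ue^{\gamma h})-\xi(X_i,u)$. In group $j$, use the threshold $ue^{\gamma h}$ if $\Xi_j>0$, and $u$ otherwise.

The $\Xi_j$ are independent and centred, with $\mathbb E\Xi_j^2=\gamma^2m(1-e^{-h})\sim\gamma^2\sqrt m$. By (19) applied to one group, $\mathbb E\Xi_j^4\le Cm$. Hölder's inequality then gives $\mathbb E(\Xi_j)_+=\frac12\mathbb E|\Xi_j|\ge cm^{1/4}$.

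Since $p\to\infty$, Chebyshev's inequality shows that, with probability tending to 1,

$$M(T)-M(u)=\sum_j(\Xi_j)_+\ge cpm^{1/4}=cp^{3/4}k^{1/4}\ge c'\sqrt k.$$

Finally $N(u)-N(T)=O_{\mathbb P}(kh)=o_{\mathbb P}(k)$. By (13), $\sqrt k(\widehat\gamma(T)-\widetilde\gamma(k))$ stays above a positive constant with probability tending to 1. ∎
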